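\documentclass{article}
\usepackage{fullpage}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bnu}{\bar{\nu}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Leb}{Leb}

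\title{The Scree Plot of Log-PCA for Probability Measures:\\ Universal Decay and a Weyl Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how slowly the eigenvalues of log-PCA, also called Wasserstein tangential PCA (WT-PCA), can decay. For any random probability measure on a convex set of diameter $D$ in $\R^m$, we show that the variance left unexplained by $L$ components at a barycenter is at most $16\sqrt m\,D^2L^{-1/m}$. Nothing is assumed about densities or transport maps, and both the exponent and the order $\sqrt m$ are optimal. We then bound the leading coefficient as $L\to\infty$ by a phase-space integral over the discontinuities of the optimal transport maps, which never exceeds $eD^2/(2\pi)$. For point clouds whose atoms and weights have a joint density, this bound is an exact Weyl law. Such data have the slowest possible order of decay, $\lambda_k\asymp k^{-1-1/m}$, unless their barycenter is singular.
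\end{abstract}

\section{Introduction}

In principal component analysis (PCA), the number of components to keep is usually read from the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the covariance, through the unexplained variance
\begin{equation}\label{eq:RL}
R_L\coloneqq\sum_{k>L}\lambda_k .
\end{equation}
For points in $\R^m$ we have $R_m=0$. For bounded data in an infinite-dimensional Hilbert space, $R_L$ can tend to zero arbitrarily slowly. Indeed, with independent random signs and orthonormal vectors $e_k$, the vector $\sum_k\pm\sqrt{\lambda_k}\,e_k$ realizes any summable spectrum.

When the data are probability measures, log-PCA~\cite{Cazelles} applies PCA to the optimal transport maps issuing from their Wasserstein barycenter. Xu, Zhu, Kim and Chen~\cite{XZKC} recently formulated its population version, the Wasserstein tangential PCA (WT-PCA), through a covariance operator at the barycenter. They bound the error in estimating its eigenvalues, and they report the share of variance explained by the leading modes for image data. We ask about the eigenvalues themselves. \emph{How slowly can the spectrum of a Wasserstein covariance decay, and which feature of the data makes it slow?}

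One might expect no restriction. A barycenter can be singular, transport maps can be discontinuous, and at a general reference measure there is in fact no uniform decay (Remark~\ref{rem:reference}). At a barycenter there is a universal rate, and it comes from two facts.
\begin{enumerate}
\item The transport maps are monotone and average to the identity. Their increments therefore cannot cancel, and the maps are Lipschitz in the mean even if each of them is discontinuous.
\item To leading order, the high-frequency energy of a bounded monotone map is carried by its jumps, that is, by the hypersurfaces along which it tears the barycenter apart.
\end{enumerate}
The first fact gives the rate, and the second gives its coefficient.

\subsection{Our contribution}

Let the data be supported in a convex set of diameter $D$ in $\R^m$. We prove that $R_L\le16\sqrt m\,D^2L^{-1/m}$ for every data distribution, every barycenter and every $L\ge1$ (Theorem~\ref{thm:upper}). The order $\sqrt m$ is necessary: for some absolutely continuous data, $m^{m/2}$ components leave a fixed multiple of $D^2$ unexplained (Theorem~\ref{thm:lower}).

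We then bound $\limsup_L L^{1/m}R_L$ by an explicit integral over the positions and directions of the tears (Theorem~\ref{thm:weyl}). This gives a sharp constant in terms of the barycenter, and shows that the factor $\sqrt m$ disappears in the limit (Corollary~\ref{cor:constant}). Finally, we prove that the bound is the exact limit for all point clouds whose atoms and weights have a joint density (Theorem~\ref{thm:clouds}). None of these statements assumes any regularity of the barycenter.

\subsection{Related work}

Geodesic PCA of measures and its relation to log-PCA are studied in~\cite{BGKL,Cazelles,Vesseron}. In statistical work on tangent covariances, conditions on the eigenvalues enter as hypotheses, such as spectral gaps in~\cite{XZKC} and polynomial rates in~\cite{CLM}. We know of no earlier general bound or asymptotic formula for the spectrum at a barycenter.

The closest results come from approximation theory. Families of moving discontinuities are known to have slowly decaying linear widths. See~\cite{OR} for the line, \cite{SX} for indicators of half-spaces, and~\cite{ELMV} for widths of particular solution sets in the one-dimensional Wasserstein space. If the reference measure has a bounded density, the exponent $1/m$ already follows from the fact that bounded monotone maps have locally bounded variation. The constant in that argument depends on the density.

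The balance conditions at a barycenter are due to~\cite{AC,KP}. For finitely many inputs they make each transport map Lipschitz (see, e.g.,~\cite{Ma}), with a constant that blows up as its weight tends to zero. Lemma~\ref{lem:mean} is an averaged form of this fact.

We borrow several other ideas. Recovering jumps from Fourier tails goes back to Wiener, and multivariate versions appear in~\cite{Pol,BG}. Our localization argument follows the proof of Zador's quantization theorem~\cite{GL}. The lower bound for point clouds is reduced to the Birman--Solomyak theorem~\cite{BS,Ponge}. The example in Section~\ref{sec:two} is a vector version of Chentsov's construction of L\'evy's Brownian motion~\cite{Chentsov}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects the facts about barycenters that we need. Section~\ref{sec:decay} gives the bounds valid for every $L$, and Section~\ref{sec:asymp} treats the limit $L\to\infty$. Section~\ref{sec:examples} works out examples. The remaining proofs are in the Appendix.

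\section{Preliminaries on optimal transport}\label{sec:prelim}

Throughout, $M\subset\R^m$ is compact and convex with diameter $D$. We write $\Leb(A)=|A|$ for Lebesgue measure, $\omega_m$ for the volume of the unit ball, and $\sigma$ for the uniform probability on the unit sphere $\Sph$.

\paragraph{Barycenter} Let $\nu$ be a random element of $\cP(M)$ with law $\Omega$. A \emph{barycenter} is a minimizer $\bnu\in\cP(M)$ of $\mu\mapsto\E\,\W_2^2(\mu,\nu)$. We fix any one and put $S=\supp\bnu$. We denote by $\rho$ the density of the absolutely continuous part of $\bnu$, which may vanish.

\paragraph{Potentials} Optimality of $\bnu$ is expressed by a family of convex potentials.

\begin{definition}[Calibration]
A \emph{calibration} is a random convex function $\phi$ on $\R^m$, defined jointly with $\nu$ and with all subgradients in $M$, such that
\begin{enumerate}
\item almost surely, every optimal plan from $\bnu$ to $\nu$ is concentrated on the graph of $\partial\phi$;
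\item $\E\,\phi(x)\le|x|^2/2$ for all $x\in\R^m$, with equality on $S$.
\end{enumerate}
\end{definition}

The next lemma restates barycenter duality~\cite{AC,CDM}.

\begin{lemma}[Duality]\label{lem:dual}
There is a calibration of the form $\phi(x)=\max_{y\in\supp\nu}\{\ip{x,y}-c_\nu(y)\}$.

Conversely, let $\mu\in\cP(M)$, and let $\phi$ be a random convex function with $\E\sup_M|\phi|<\infty$ that is almost surely differentiable $\mu$-a.e. Suppose that $\nu=(\nabla\phi)_\sharp\mu$ lies in $\cP(M)$, and that $\E\,\phi(x)-|x|^2/2$ is maximal at every point of $\supp\mu$. Then $\mu$ is a barycenter of the law of $\nu$.
\end{lemma}

\paragraph{Optimal transport map} For a calibration $\phi$, let $T(z)$ be the subgradient of least norm at $z$, and put
\[
G(x,h)\coloneqq\phi(x+h)-\phi(x)-\ip{T(x),h}\ge0 .
\]

\begin{lemma}[Lipschitz continuity in the mean]\label{lem:mean}
Let $x\in S$. Then $\phi$ is almost surely differentiable at $x$, and $\E\,T(x)=x$. For all $h,z\in\R^m$,
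\begin{equation}\label{eq:mean}
\E\,G(x,h)\le\tfrac12|h|^2,\qquad \E\,|T(z)-T(x)|\le\sqrt{2\pi m}\,|z-x| .
\end{equation}
\end{lemma}

By Fubini's theorem, $\phi$ is almost surely differentiable $\bnu$-a.e. Hence the optimal plan from $\bnu$ to $\nu$ is unique and is induced by $T$, even when $\bnu$ is singular.

\paragraph{Wasserstein covariance} The operator diagonalized by WT-PCA~\cite{XZKC} is
\[
\cC\coloneqq\E\,[(T-\id)\otimes(T-\id)]\qquad\text{on }L^2(\bnu;\R^m).
\]
From now on $\lambda_k$ and $\xi_k$ are its eigenvalues and eigenfunctions, and $R_L$ is given by~\eqref{eq:RL}. The tail $R_L$ also controls reconstruction. If $\nu_L$ is the image of $\bnu$ under $\id+\sum_{k\le L}\ip{T-\id,\xi_k}_{\bnu}\,\xi_k$, then $\E\,\W_2^2(\nu,\nu_L)\le R_L$.

\section{Universal decay of the spectrum}\label{sec:decay}

Our first result bounds the unexplained variance by the quantization error of the barycenter.

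\begin{theorem}[Universal decay]\label{thm:upper}
For every $\Omega$, every barycenter $\bnu$ and every set $Z\subset\R^m$ of at most $k$ points,
\begin{equation}\label{eq:quant}
R_{mk}\le\sqrt{2\pi m}\,D\int\dist(x,Z)\,d\bnu(x).
\end{equation}
Consequently $R_L\le16\sqrt m\,D^2L^{-1/m}$ for all $L\ge1$, and $\lambda_k=O(k^{-1-1/m})$.
\end{theorem}

Taking $\Omega$ to be an empirical distribution gives the same bound for empirical WT-PCA, uniformly in the sample size. The bound also adapts to the barycenter. If $S$ can be covered by $O(\varepsilon^{-d})$ balls of radius $\varepsilon$, then $R_L=O(L^{-1/d})$.

To reach $R_L\le\varepsilon D^2$, it is thus enough to keep $\lceil(16\sqrt m/\varepsilon)^m\rceil$ components. This number is superexponential in $m$, whereas the covering number of $M$ at scale $\varepsilon D$ is only exponential. The extra growth cannot be avoided.

\begin{theorem}[Dependence on the dimension]\label{thm:lower}
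There is an absolute constant $c>0$ with the following property. If $m\ge2$ and $M$ is a ball, there is a law $\Omega$, concentrated on absolutely continuous measures and with a unique barycenter, such that
\[
R_L\ge cD^2\qquad\text{for all }L\le m^{m/2}.
\]
Hence the best universal constant $A_m$ in the inequality $R_L\le A_mD^2L^{-1/m}$ is of order $\sqrt m$.
\end{theorem}

\begin{remark}[The reference measure matters]\label{rem:reference}
Let $m\ge2$, and take as reference the uniform measure on distinct points $x_1,\dots,x_n\in\Sph$. Let $\nu$ be uniform on the points $s_ix_i$, where the $s_i$ are independent and uniform on $\{1/2,1\}$. The reference point nearest to $s_ix_i$ is $x_i$, so the optimal map is $x_i\mapsto s_ix_i$. Its covariance has $n$ eigenvalues equal to $1/(16n)$. Since $n$ is arbitrary, no uniform decay holds at general reference measures.
\end{remark}

\section{Spectral asymptotics}\label{sec:asymp}

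The gradient $T$ of a convex function has locally bounded variation. It therefore has a rectifiable jump set $\Gamma$, with unit normal $\bn$ and jump $[T]=T^+-T^-$~\cite[Chapter~3]{AFP}. We record where the jumps occur and in which direction.

\begin{definition}[Tear intensity]
The \emph{tear measure} $\J$ on $\R^m\times\Sph$ is given by
\[
\int f\,d\J\coloneqq\E\int_\Gamma\bigl|[T]\bigr|^2\,\frac{f(x,\bn)+f(x,-\bn)}2\,d\cH^{m-1}(x).
\]
The \emph{tear intensity} $j(x,\theta)$ is the density of its absolutely continuous part with respect to $dx\,d\sigma(\theta)$. With $p\coloneqq m/(m+1)$, we set
\[
\Theta\coloneqq\kappa_m\left(\iint\bigl(\rho(x)\,j(x,\theta)\bigr)^{p}\,d\sigma(\theta)\,dx\right)^{1/p},\qquad
\kappa_m\coloneqq\frac{\omega_m^{1/m}}{2\pi^2}.
\]
\end{definition}

At a density point of $\{\rho>0\}$, the jump of the bounded map $T$ is determined by its values a.e.\ on $\{\rho>0\}$. Hence $\Theta$ does not depend on the calibration.

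\begin{theorem}[Weyl inequality]\label{thm:weyl}
For every $\Omega$ and every barycenter,
\[
\limsup_{L\to\infty}L^{1/m}R_L\le\Theta .
\]
\end{theorem}

So the slowest order of decay requires tears, and their positions and directions must both be diffuse. We get $\lambda_k=o(k^{-1-1/m})$ if the transport maps are continuous on $M$, as under the smoothness hypothesis of~\cite{XZKC}. The same holds if the barycenter is singular. It also holds for measures on a fixed finite grid with $m\ge2$, because the normals $\bn$ then lie in a finite set.

The barycenter condition limits the total amount of tearing.

\begin{corollary}[Sharp asymptotic constant]\label{cor:constant}
For a.e.\ $x\in S$ we have $\int j(x,\theta)\,d\sigma(\theta)\le mD$. Consequently,
\begin{equation}\label{eq:constant}
\limsup_{L\to\infty}L^{1/m}R_L\le m\kappa_m\,D\left(\int\rho^{p}\,dx\right)^{1/p}\le\frac{e}{2\pi}\,D^2 .
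\end{equation}
In every dimension, the constant $m\kappa_m$ is the best possible.
\end{corollary}

Our last theorem shows that $\Theta$ is the exact coefficient for random point clouds.

\begin{theorem}[Weyl law for point clouds]\label{thm:clouds}
Let $N\ge2$, and assume one of the following.
\begin{enumerate}
\item[(a)] We have $\nu=\sum_{i=1}^Nw_i\delta_{y_i}$, where $(y_1,\dots,y_N,w_1,\dots,w_{N-1})$ has a Lebesgue density.
\item[(b)] Up to an additive constant, some calibration equals $\max_{i\le N}\{\ip{y_i,x}-c_i\}$, where $y_i\in M$, $c_N=0$, and $(y_1,\dots,y_N,c_1,\dots,c_{N-1})$ has a Lebesgue density.
\end{enumerate}
Then
\[
\lim_{L\to\infty}L^{1/m}R_L=\Theta,\qquad\lim_{k\to\infty}k^{1+1/m}\lambda_k=\frac{\Theta}{m}.
\]
Moreover, $\Theta>0$ if and only if $\bnu$ has a nonzero absolutely continuous part.
\end{theorem}

Hypothesis (a) concerns only the data. These data have $Nm+N-1$ parameters, yet with a nonsingular barycenter their spectrum decays as slowly as that of any family of measures on $M$.

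\begin{remark}[Scope]
The inequality in Theorem~\ref{thm:weyl} can be strict for data with symmetries (Section~\ref{sec:sym}). Our results give the optimal exponent, the order of $A_m$ and the sharp asymptotic constant. They do not give the worst case of $R_L$, up to absolute constants, for every pair $(m,L)$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Bernoulli laws}

Let $\nu=w\delta_0+(1-w)\delta_1$ with $w$ uniform on $[0,1]$. The barycenter is uniform on $[0,1]$ and $T(x)=1\{x>w\}$. Thus $\rho=j=1$ and $\Theta=1/\pi^2$. The covariance kernel is $\min(x,z)-xz$, with eigenvalues $1/(\pi k)^2$, so Theorem~\ref{thm:weyl} holds with equality.

\subsection{Two-point measures with a prescribed barycenter}\label{sec:two}

Let $M$ be the unit ball, so that $D=2$. Let $\mu$ be any probability measure on $B(0,1/(2m))$, and fix $0<\varepsilon\le1/4$. Draw independently $z$ uniform on $B(0,\varepsilon)$, $s$ uniform on $[1-2\varepsilon,1-\varepsilon]$, $\theta\sim\sigma$, and $t$ uniform on $[-\tau,\tau]$, where $\tau=\E s/m$. Put
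\[
\phi(x)=\ip{z,x}+s\,|\ip{\theta,x}-t|,\qquad\nu=(\nabla\phi)_\sharp\mu .
\]
Then $\nu$ is supported on the two points $z\pm s\theta$. We have $\E|u-t|\le(u^2+\tau^2)/(2\tau)$, with equality for $|u|\le\tau$. Hence $\E\,\phi(x)-|x|^2/2$ is maximal on $B(0,\tau)\supset\supp\mu$. By Lemma~\ref{lem:dual}, $\mu$ is a barycenter, and $\phi$ is a calibration up to a constant.

The vector $(z+s\theta,\,z-s\theta,\,2st)$ has a density, so Theorem~\ref{thm:clouds}(b) applies. The jump has size $2s$, and on $B(0,\tau)$ we find
\[
j=\frac{4\,\E s^2}{2\tau}=\frac{2m\,\E s^2}{\E s}\ge(1-2\varepsilon)\,mD .
\]
The first inequality in~\eqref{eq:constant} is therefore attained up to the factor $1-2\varepsilon$, for every such $\mu$. In particular, the exponent in Theorem~\ref{thm:upper} is optimal.

\subsection{Symmetric data}\label{sec:sym}

In the previous example, take $\mu$ absolutely continuous and invariant under $x\mapsto-x$, and replace $\phi$ by $\frac12(\phi(x)+\phi(-x))$. Then $\mu$ is still a barycenter and $\Theta>0$. Now $T$ is odd, so it suffices to approximate it on a half-space and to extend the approximation by oddness. The local estimate~\eqref{eq:local} below gives
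\[
\limsup_{L\to\infty}L^{1/m}R_L\le2\cdot2^{-1/p}\,\Theta=2^{-1/m}\,\Theta .
\]

\appendix
\section{Technical Details}

For a finite measure $\mu$ on $\R^m$, define
\[
d_L(\mu)\coloneqq\inf_{\dim V\le L}\E\,\dist^2_{L^2(\mu)}(T,V),\qquad
\cR(\mu)\coloneqq\limsup_{L\to\infty}L^{1/m}d_L(\mu),
\]
where $V$ ranges over deterministic subspaces of $L^2(\mu;\R^m)$. For $\mu=\bnu$, the same infimum with $T-\id$ in place of $T$ equals $R_L$. Since $\E\,T=\id$ on $S$,
\begin{equation}\label{eq:center}
d_{L+1}(\bnu)\le R_L\le d_L(\bnu).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:dual}}

\begin{proof}
Let $B\supset M$ be a closed ball. The duality theorem in~\cite[Proposition~1.1]{CDM} provides a bounded measurable family of Lipschitz functions $u_\nu$ on $B$ such that
\[
\E\,u_\nu=0\ \text{ on }B,\qquad\E\int u^c_\nu\,d\nu=\tfrac12\E\,\W_2^2(\bnu,\nu),
\]
where $u_\nu^c(y)=\min_{x\in B}\{\frac12|x-y|^2-u_\nu(x)\}$. For $x\in\R^m$ put
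\[
\tilde u_\nu(x)=\min_{y\in\supp\nu}\bigl\{\tfrac12|x-y|^2-u_\nu^c(y)\bigr\},\qquad\phi(x)=\tfrac12|x|^2-\tilde u_\nu(x).
\]
Then $\phi$ has the stated form. If $x_B$ is the projection of $x$ onto $B$, then $\tilde u_\nu(x)\ge\tilde u_\nu(x_B)\ge u_\nu(x_B)$. Hence $\E\,\tilde u_\nu\ge0$ on $\R^m$.

Integrating $\tilde u_\nu(x)+u^c_\nu(y)\le\frac12|x-y|^2$ against an optimal plan gives
\[
\int\tilde u_\nu\,d\bnu+\int u_\nu^c\,d\nu\le\tfrac12\W_2^2(\bnu,\nu).
\]
Taking expectations yields $\int\E\,\tilde u_\nu\,d\bnu\le0$. So the continuous function $\E\,\tilde u_\nu$ vanishes on $S$, and the last display is almost surely an equality. These are the two properties of a calibration.

For the converse, Kantorovich duality gives, for each $\mu'\in\cP(M)$,
\[
\tfrac12\W_2^2(\mu',\nu)-\tfrac12\W_2^2(\mu,\nu)\ge\int\bigl(\tfrac12|x|^2-\phi\bigr)\,d(\mu'-\mu).
\]
The right side has nonnegative expectation.
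\end{proof}

\subsection{Proof of Lemma~\ref{lem:mean}}

\begin{proof}
For a coordinate vector $e$ and $t>0$ we have $\E[\phi(x+te)+\phi(x-te)-2\phi(x)]\le t^2$. Divide by $t$ and let $t\downarrow0$. The one-sided partial derivatives of $\phi$ at $x$ then agree almost surely, so the convex function $\phi$ is almost surely differentiable at $x$. The function $\E\,\phi$ touches $|\cdot|^2/2$ from below at $x$. This gives $\E\,T(x)=x$, and then the first inequality in~\eqref{eq:mean}.

Let $v=T(z)-T(x)$ and $r=|z-x|$. The subgradient inequalities at $z$ and at $x$ give
\[
G(x,z-x+h)\ge\ip{v,h}_+\qquad\text{for all }h .
\]
Take $h=r\zeta/\sqrt m$, with $\zeta$ an independent standard Gaussian vector. Taking expectations,
\[
\frac{r\,\E|v|}{\sqrt{2\pi m}}\le\tfrac12\E|z-x+h|^2=r^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $q(x)$ be a point of $Z$ nearest to $x$. The field $T\circ q$ lies in a fixed space of dimension at most $mk$. Since $T$ takes values in $M$, we have $|T-T\circ q|^2\le D\,|T-T\circ q|$. By~\eqref{eq:mean}, every finite measure $\mu$ concentrated on $S$ satisfies
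\begin{equation}\label{eq:quantmu}
d_{mk}(\mu)\le\sqrt{2\pi m}\,D\int\dist(x,Z)\,d\mu(x).
\end{equation}
Together with~\eqref{eq:center}, this proves~\eqref{eq:quant}.

The set $M$ lies in a ball of radius $D$, so it is covered by $k$ balls of radius $3Dk^{-1/m}$. For $L\ge m$ take $k=\lfloor L/m\rfloor\ge L/(2m)$, and use $(2m)^{1/m}\le2$ and $6\sqrt{2\pi}<16$. For $L<m$ use $R_L\le D^2$ and $L^{-1/m}\ge1/2$. The bound on the eigenvalues follows from $L\lambda_{2L}\le R_L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We move each point of a fine net towards its nearest neighbor in a Poisson process. In high dimension there are many near ties, and they can be broken independently without losing optimality.

\begin{proof}
\emph{Step 1: the displacements.} Put $\delta=m^{-1/2}$. Let $x_1,\dots,x_n$ be a maximal $\delta$-separated subset of the unit ball, so that $n\ge m^{m/2}$. Let $Y$ be a Poisson process on $\R^m$ of intensity $1/\omega_m$, and set
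\[
u_0(z)=\tfrac12\min\{\dist(z,Y)^2,1\}.
\]
This function is $1$-Lipschitz, and $\bar u\coloneqq\E\,u_0(z)$ does not depend on $z$.

If $\dist(x_i,Y)<1$, let $g_i^0=x_i-y$, where $y$ is the nearest point of $Y$. Otherwise let $g_i^0=0$. Call $i$ \emph{ambiguous} if $B(x_i,1)$ contains exactly two points of $Y$ and both are at distance at least $1-1/m$ from $x_i$. This event has probability
\[
\tfrac12e^{-1}\bigl(1-(1-1/m)^m\bigr)^2\ge0.07 .
\]
For ambiguous $i$, pick one of the two points $y$ by an independent fair coin and put $g_i=x_i-y$. For other $i$, put $g_i=g_i^0$. Both vectors have norm at most $1$, and the law of the pair $(g_i,g_i^0)$ is invariant under orthogonal maps.

For all $h\in\R^m$,
\begin{align}
H_i(h)&\coloneqq u_0(x_i)+\ip{g_i^0,h}+\tfrac12|h|^2-u_0(x_i+h)\ge0,\qquad\E\,H_i(h)=\tfrac12|h|^2,\label{eq:H}\\
u_0(x_i+h)&\le u_0(x_i)+\delta^2+\ip{g_i,h}+\tfrac12|h|^2 .\label{eq:approx}
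\end{align}
In the ambiguous case, \eqref{eq:approx} holds because $u_0(x_i+h)\le\frac12|g_i+h|^2$ and $\frac12|g_i|^2\le u_0(x_i)+1/m$.

\emph{Step 2: the potential.} Let $\varepsilon=\delta^2/10$, and define
\[
q_i(z)=u_0(x_i)+\ip{g_i,z-x_i}+40\,(|z-x_i|-\varepsilon)_+^2,\qquad u=\min_iq_i,\qquad\phi(z)=\tfrac12|z|^2-\frac{u(z)}{80}.
\]
The function $|z|^2-\dist(z,A)^2$ is convex for every set $A$. So $\phi$ is a maximum of convex functions, hence convex.

Fix $z$, let $x_i$ be a nearest net point, and put $h=z-x_i$. For $k\ne i$, the distance $r_k=|z-x_k|$ is at least $\max\{|h|,\delta/2\}\ge2\varepsilon$. By~\eqref{eq:approx},
\begin{equation}\label{eq:others}
q_k(z)\ge u_0(z)-\delta^2-\tfrac12r_k^2+10r_k^2\ge u_0(z)+\delta^2+\tfrac32|h|^2 .
\end{equation}

Suppose first that $|h|\le2\varepsilon$. Then $q_i(z)\le u_0(z)+4\varepsilon+40\varepsilon^2<u_0(z)+\delta^2$. Thus $u(z)=q_i(z)$, and
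\[
\E\,u(z)=\bar u+40\,(|h|-\varepsilon)_+^2 .
\]

Suppose next that $|h|>2\varepsilon$. Then $q_i(z)\ge u_0(x_i)+\ip{g_i,h}+10|h|^2$. Combining this with~\eqref{eq:H} and~\eqref{eq:others},
\[
u(z)\ge u_0(x_i)+\ip{g_i,h}+2|h|^2-H_i(h)-\bigl(\ip{g_i-g_i^0,h}-\delta^2\bigr)_+ .
\]
We have $(t-\delta^2)_+\le t^2/(4\delta^2)$, and invariance gives $\E\ip{g_i-g_i^0,h}^2\le4|h|^2/m=4\delta^2|h|^2$. Hence $\E\,u(z)\ge\bar u+\frac12|h|^2$.

So $\E\,u$ is minimal on each of the disjoint balls $B(x_i,\varepsilon)$. Let $\mu$ be uniform on their union, and let $\nu=(\nabla\phi)_\sharp\mu$. On the $i$th ball, $\nabla\phi$ is the translation by $-g_i/80$. Hence $\nu$ is absolutely continuous and supported in $M=B(0,2)$. By Lemma~\ref{lem:dual}, $\mu$ is a barycenter. It is the only one, because $\W_2^2(\cdot,\nu)$ is strictly convex when $\nu$ is absolutely continuous~\cite{KP}.

\emph{Step 3: the spectrum.} Given $Y$, the vectors $g_i$ are independent. By invariance, their expected conditional covariance is $(v/m)I_m$ for some $v$. Given that $i$ is ambiguous, the two candidate points are independent and uniform on the shell, so their mean squared distance is at least $1/2$. Thus $v\ge0.07/8$.

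By the law of total covariance, $\cC$ dominates $v/(6400\,nm)$ times the projection onto the $nm$-dimensional space of fields that are constant on each ball. Hence $R_L\ge v/12800$ for $L\le n$. Translating and rescaling gives the result for every ball.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weyl}}

Call $\ell\colon\Sph\to(0,\infty)$ a \emph{profile} if it is continuous and even, and $\int\ell^m\,d\sigma=1$. Put
\[
\J_\ell(A)=\int_{A\times\Sph}\ell(\theta)^{-1}\,d\J(x,\theta).
\]
The first lemma does not use the barycenter condition.

\begin{lemma}\label{lem:cube}
Let $\phi$ be any random convex function with a deterministic Lipschitz bound, and let $T=\nabla\phi$. For every compact set $K$ and every profile $\ell$,
\[
\cR(\Leb|_K)\le\kappa_m\,|K|^{1/m}\,\J_\ell(K).
\]
Moreover, $\J(K\times\Sph)$ is bounded in terms of $K$ and the Lipschitz bound.
\end{lemma}

\begin{proof}
\emph{Step 1: increments.} Let $F$ be a bounded, compactly supported field of bounded variation, with jump set $\Gamma_F$. Then
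\begin{equation}\label{eq:jump}
\lim_{t\downarrow0}\frac1t\int|F(x+th)-F(x)|^2\,dx=\int_{\Gamma_F}\bigl|[F]\bigr|^2\,|\ip{h,\bn}|\,d\cH^{m-1}.
\end{equation}
We recall the argument (cf.~\cite{Pol}). On the line, with $h=1$, the quantity under the limit equals $\iint(1-|s-s'|/t)_+\,\ip{dF(s),dF(s')}$, which tends to the sum of the squared jumps. In any dimension it is at most $2\|F\|_\infty|h|$ times the total variation of $F$. So~\eqref{eq:jump} follows by slicing~\cite[Theorem~3.108]{AFP}, dominated convergence and the area formula.

The Hessian of $\phi$ is a positive semidefinite measure, and $\int\chi\,d\Delta\phi=-\int\ip{\nabla\chi,T}\,dx$ for test functions $\chi$. So the total variation of $T$ on each compact set has a deterministic bound. This proves the last assertion of the lemma, and it allows us to take expectations in~\eqref{eq:jump} below.

\emph{Step 2: a cube.} Let $K=Q$ be a closed cube and $Q'\supset Q$ an open cube. Choose $\chi\in C_c^\infty(Q';[0,1])$ equal to $1$ on $Q$, and put $F=\nabla\bigl(\chi\,(\phi-\phi(0))\bigr)$. Then $F=T$ a.e.\ on $Q$, and $[F]=\chi[T]$.

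Expand $F$ in the orthonormal Fourier basis of $Q'$, with coefficients $\hat F(\xi)$. For $\Lambda>0$ define the finite symmetric measure
\[
\eta_\Lambda=\Lambda\sum_{\xi\ne0}\E|\hat F(\xi)|^2\,\delta_{\xi/\Lambda}.
\]
Let $\eta$ be the image of $\chi(x)^2\,d\J(x,\theta)\,d\tau/(\pi\tau^2)$, $\tau>0$, under $(x,\theta,\tau)\mapsto\tau\theta$. Recall that
\begin{equation}\label{eq:cauchy}
|s|=\int_0^\infty2(1-\cos s\tau)\,\frac{d\tau}{\pi\tau^2}.
\end{equation}
Parseval's identity and~\eqref{eq:jump} give, for every $h$, as $\Lambda\to\infty$,
\[
\int2(1-\cos\ip{h,\xi})\,d\eta_\Lambda(\xi)\longrightarrow\int\chi^2\,|\ip{h,\theta}|\,d\J=\int2(1-\cos\ip{h,\xi})\,d\eta(\xi).
\]
So the compound Poisson laws with L\'evy measures $\eta_\Lambda$ converge weakly to an infinitely divisible law with L\'evy measure $\eta$. By~\cite[Theorem~8.7]{Sato}, it follows that $\int f\,d\eta_\Lambda\to\int f\,d\eta$ for every bounded continuous $f$ that vanishes near $0$.

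The set $U=\{\tau\theta:\theta\in\Sph,\ 0\le\tau\le\ell(\theta)\}$ is a neighborhood of $0$ with $\eta$-null boundary. Therefore
\[
\Lambda\sum_{\xi\notin\Lambda U}\E|\hat F(\xi)|^2\longrightarrow\eta(U^c)\le\frac{\J_\ell(Q')}\pi .
\]
Since $F$ is a gradient, its partial sum over $\Lambda U$ lies in the span of the fields $\nabla\cos\ip{\xi,x}$ and $\nabla\sin\ip{\xi,x}$ with frequency $\xi\in\Lambda U$. The set $U$ is symmetric and has volume $\omega_m$, so this span has dimension $(1+o(1))(2\pi)^{-m}\omega_m|Q'|\Lambda^m$. Hence $\cR(\Leb|_Q)\le\kappa_m|Q'|^{1/m}\J_\ell(Q')$. Now let $Q'$ decrease to $Q$.

\emph{Step 3: compact sets.} The functional $\cR$ is monotone and positively homogeneous in the measure. For mutually singular $\mu_1,\mu_2$, taking direct sums of subspaces gives $d_{L_1+L_2}(\mu_1+\mu_2)\le d_{L_1}(\mu_1)+d_{L_2}(\mu_2)$. So for $0<t<1$,
\[
\cR(\mu_1+\mu_2)\le t^{-1/m}\cR(\mu_1)+(1-t)^{-1/m}\cR(\mu_2).
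\]
Optimizing over $t$,
\begin{equation}\label{eq:subadd}
\cR(\mu_1+\mu_2)^p\le\cR(\mu_1)^p+\cR(\mu_2)^p .
\end{equation}
Take a cubic grid whose faces are $\J_\ell$-null, and let $K'$ be the union of the closed cubes $Q$ that meet $K$. Since $p/m=1-p$, Step~2 and H\"older's inequality give
\[
\cR(\Leb|_K)^p\le\kappa_m^p\sum_Q|Q|^{1-p}\J_\ell(Q)^p\le\kappa_m^p\,|K'|^{1-p}\J_\ell(K')^p .
\]
Let the mesh tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weyl}]
For Borel sets $A\subset M$ put $\mathsf r(A)=\cR(\bnu|_A)^p$. In view of~\eqref{eq:center}, it suffices to prove
\begin{equation}\label{eq:local}
\mathsf r(A)\le\kappa_m^p\int_Af(x)\,dx,\qquad f(x)\coloneqq\int\bigl(\rho(x)j(x,\theta)\bigr)^p\,d\sigma(\theta).
\end{equation}

By~\eqref{eq:quantmu}, $\mathsf r(A)\le C\,\bnu(A)^p$. Together with~\eqref{eq:subadd}, this shows that $\mathsf r$ is countably subadditive, and that $\mathsf r(A)$ is the supremum of $\mathsf r(K)$ over compact $K\subset A$. A compact Lebesgue-null set is covered by $k$ balls of radius $o(k^{-1/m})$. Using~\eqref{eq:quantmu} again, we conclude that $\mathsf r$ vanishes on Lebesgue-null sets.

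We may therefore discard a null set and assume the following on $A$. First, $\bnu=\rho\,dx$. Second, $\J=dx\,\J_x(d\theta)$, where $\J_x$ is the sum of $j(x,\cdot)\sigma$ and a $\sigma$-singular measure. We claim that
\begin{equation}\label{eq:profile}
\inf_{\text{profiles }\ell}\int\ell^{-1}\,d\J_x\le\left(\int j(x,\cdot)^p\,d\sigma\right)^{1/p}.
\end{equation}
Let $\ell_n$ equal $n$ on a symmetric $\sigma$-null set carrying the singular part of $\J_x$. Elsewhere let it be $j(x,\cdot)^{1/(m+1)}$, truncated to $[1/n,n]$. Then $\int\ell_n^m\,d\sigma$ and $\int\ell_n^{-1}\,d\J_x$ both tend to $\int j(x,\cdot)^p\,d\sigma$. Approximate $\ell_n$ in $L^1(\sigma+\J_x)$ by even continuous functions with values in $[1/n,n]$, and normalize. This proves~\eqref{eq:profile}. The infimum may be restricted to a countable, uniformly dense set of profiles.

Fix $\varepsilon>0$. By~\eqref{eq:profile}, we can partition $A$ into countably many Borel sets $A'$, each with a profile $\ell$ and rationals $\alpha,\beta$ such that, for all $x\in A'$,
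\[
\rho(x)\le\alpha,\qquad\int\ell^{-1}\,d\J_x\le\beta,\qquad(\alpha\beta)^p\le f(x)+\varepsilon .
\]
For compact $K\subset A'$, Lemma~\ref{lem:cube} gives
\[
\mathsf r(K)\le\alpha^p\kappa_m^p\,|K|^{1-p}(\beta|K|)^p\le\kappa_m^p\int_{A'}(f+\varepsilon)\,dx .
\]
Take the supremum over $K$, sum over $A'$, and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:constant}}

\begin{proof}
Let $\bar\phi=\E\,\phi$. The jump part of the Hessian of $\phi$ is $[T]\otimes\bn\,\cH^{m-1}|_\Gamma$. This rank-one matrix is symmetric and positive semidefinite, so its trace is $|[T]|\le D$. Hence $\J(\cdot\times\Sph)\le D\,\Delta\bar\phi$ as measures.

The function $|x|^2/2-\bar\phi$ vanishes on $S$. So its second-order Taylor polynomial vanishes at every density point of $S$ where it exists. By Alexandrov's theorem,
\begin{equation}\label{eq:lap}
\text{the absolutely continuous part of }\Delta\bar\phi\text{ has density }m\text{ a.e.\ on }S .
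\end{equation}
Thus $\int j\,d\sigma\le mD$ a.e.\ on $S$. Jensen's inequality and Theorem~\ref{thm:weyl} give the first inequality in~\eqref{eq:constant}.

H\"older's inequality and the isodiametric inequality give $(\int\rho^p)^{1/p}\le|M|^{1/m}\le\omega_m^{1/m}D/2$. Since $m\,\omega_m^{2/m}\le2\pi e$, the second inequality follows. Sharpness was shown in Section~\ref{sec:two}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clouds}}

We use the following theorem of Birman and Solomyak~\cite{BS} (see also~\cite{Ponge}). Let $A$ be a classical pseudodifferential operator of order $-s<0$ on $\R^m$, with compactly supported kernel and matrix-valued principal symbol $\mathsf a$. Then its singular values satisfy
\begin{equation}\label{eq:BS}
\lim_{k\to\infty}k\,s_k(A)^{m/s}=\frac{\omega_m}{(2\pi)^m}\iint\tr\bigl(|\mathsf a(x,\theta)|^{m/s}\bigr)\,d\sigma(\theta)\,dx .
\end{equation}

\begin{proof}
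\emph{Step 1: (a) implies (b).} Under (a), the atoms are almost surely distinct and the weights positive. By Lemma~\ref{lem:dual}, some calibration equals $\max_i\{\ip{y_i,x}-c_i\}$ up to a constant, with $c_N=0$. For $c'\in\R^{N-1}$, let $\mathsf w_y(c')$ list the $\bnu$-masses of the first $N-1$ cells of this maximum with intercepts $c'$, ties being broken by index. Almost surely $\mathsf w_y(c)=(w_1,\dots,w_{N-1})$.

Let $\gamma(x)$ be the gap between the two largest of the values $\ip{y_i,x}-c_i$. Let $E_n$ be the event that the atoms are $1/n$-separated. If $E_n$ holds and $\gamma(x)\le\varepsilon$, then $G(x,h)\ge(\ip{v,h}-\varepsilon)_+$ for a difference $v$ of two atoms, provided $\phi$ is differentiable at $x$. Take $h=n\varepsilon\zeta$ with $\zeta$ an independent standard Gaussian vector. By~\eqref{eq:mean}, for $x\in S$,
\[
\varepsilon\,\E(\zeta_1-1)_+\;\mathbb P\bigl(E_n,\ \gamma(x)\le\varepsilon\bigr)\le\tfrac12mn^2\varepsilon^2 .
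\]
Integrating against $\bnu$ and using Fatou's lemma, we get $\liminf_{\varepsilon\downarrow0}\bnu\{\gamma\le\varepsilon\}/\varepsilon<\infty$ almost surely. If $|c'-c|\le\varepsilon/2$, only points with $\gamma\le\varepsilon$ can change cells. So almost surely $c$ belongs to $\bigcup_kF_{y,k}$, where
\[
F_{y,k}=\Bigl\{c:\ \liminf_{r\downarrow0}\ r^{-1}\sup_{|c'-c|\le r}|\mathsf w_y(c')-\mathsf w_y(c)|<k\Bigr\}.
\]

The map $\mathsf w_y$ sends null subsets of $F_{y,k}$ to null sets. To see this, let $O$ be an open set containing such a subset. Each point of the subset is the center of a ball in $O$, of radius $r\le1$, whose image lies in a ball of radius $kr$. By the Besicovitch covering theorem, the image of the subset has outer measure at most $Ck^{N-1}|O|$, and $|O|$ is arbitrarily small.

Now let $\mathcal N$ be a Borel null set of pairs $(y,c)$. For a.e.\ $y$ its section $\mathcal N_y$ is null. Almost surely, $c\in\mathcal N_y$ forces the weights into the null set $\bigcup_k\mathsf w_y(\mathcal N_y\cap F_{y,k})$. By (a), this has conditional probability zero given $y$. Hence $(y,c)$ has a density.

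\emph{Step 2: a family of operators.} Write $\omega=(y,c)$, and let $T_\omega$ be the gradient of the corresponding maximum. Fix a closed cube $Q$ containing $M$ in its interior. Let $a\in L^\infty(Q)$ and $b\in L^2(Q^N\times\R^{N-1})$. Let $Z_{a,b}\colon L^2(dx;\R^m)\to L^2(d\omega)$ be the Hilbert--Schmidt operator with kernel $b(\omega)a(x)T_\omega(x)^\top$.

For such operators put $d_L(Z)=\sum_{k>L}s_k(Z)^2$. Let $\cR(Z)$ and $\underline\cR(Z)$ be the upper and lower limits of $L^{1/m}d_L(Z)$. If $\omega$ has density $b^2$, then $d_L(Z_{a,b})=d_L(a^2dx)$. Lemma~\ref{lem:cube} and homogeneity therefore give
\begin{equation}\label{eq:boundb}
\cR(Z_{a,b})\le C\,\|a\|_\infty^2\|b\|_2^2 .
\end{equation}

Let $\J_b$ be the tear measure computed with $b^2d\omega$. The wall between cells $i<k$ lies in the hyperplane $c_i=c_k+\ip{y_i-y_k,x}$. By the coarea formula, on this wall $d\cH^{m-1}(x)\,dc_i$ becomes $|y_i-y_k|\,dx$. Its normal is the direction of $y_i-y_k$, and $y$ is still integrated against Lebesgue measure. So $\J_b$ is absolutely continuous, with a density $j_b$. By the last assertion of Lemma~\ref{lem:cube},
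\begin{equation}\label{eq:jcont}
\|j_b-j_{b'}\|_{L^1(Q\times\Sph)}\le C\,\|b^2-b'^2\|_1 .
\end{equation}
We shall prove
\begin{equation}\label{eq:goal}
\underline\cR(Z_{a,b})\ge\Theta(a,b)\coloneqq\kappa_m\left(\iint(a^2j_b)^p\,d\sigma\,dx\right)^{1/p}.
\end{equation}

\emph{Step 3: the kernel for smooth $b$.} Let $b$ be smooth and compactly supported, and set
\[
\K(x,z)=\int T_\omega(x)T_\omega(z)^\top\,b(\omega)^2\,d\omega .
\]
We claim that $\K(x,x+r\theta)$ is smooth in $(x,r,\theta)\in\R^m\times[0,\infty)\times\Sph$.

Add to all the $c_i$ a common independent variable with a smooth, compactly supported density. This leaves $T_\omega$ unchanged, and gives $(y,c_1,\dots,c_N)$ a smooth, compactly supported density. Locally in $\theta$, choose smooth orthogonal matrices $O_\theta$ with $O_\theta e_1=\theta$. Change variables to $v_l=O_\theta^\top y_l$ and $\alpha_l=\ip{y_l,x}-c_l$, and put $\beta_l=\ip{v_l,e_1}$. The $l$th affine function equals $\alpha_l$ at $x$ and $\alpha_l+r\beta_l$ at $x+r\theta$. The density of $(v,\alpha)$ depends smoothly on $(x,\theta)$.

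Split the integral according to the index $i$ that wins at $x$ and the index $k$ that wins at $x+r\theta$. For $i\ne k$, this region is parametrized by $v$, $\alpha_i$ and
\begin{align*}
\alpha_k&=\alpha_i-rs,&&0\le s\le\beta_k-\beta_i,\\
\alpha_l&=\alpha_i+r\min\{0,\beta_k-\beta_l-s\}-t_l,&&t_l\ge0\quad(l\ne i,k),
\end{align*}
with Jacobian $r$. For $i=k$, use only the second line, with $s=0$ and Jacobian $1$. In both cases the new domain does not depend on $(x,r,\theta)$. The integrand is smooth in $(x,r,\theta)$, and its support and derivatives are locally uniformly bounded. This proves the claim.

In particular, $\int|T_\omega(x)-T_\omega(z)|^2b^2\,d\omega\le C_b|x-z|$ on $Q$. Piecewise constant approximation, as in~\eqref{eq:quantmu}, then gives
\begin{equation}\label{eq:bounda}
\cR(Z_{a,b})\le C_b\,\|a\|_2^2 .
\end{equation}

\emph{Step 4: the symbol.} Taylor expansion in $r$ expands $\K(x,x+h)$ into terms that are homogeneous in $h$ of degrees $0,1,2,\dots$ and smooth for $h\neq0$. A kernel with such an expansion defines a classical pseudodifferential operator, and the term of degree $n$ contributes a symbol of degree $-m-n$~\cite[Section~7.1]{HW}. The term of degree $0$ is the smooth function $\K(x,x)$, so the order is $-m-1$.

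The operator is symmetric and its range consists of gradients. Its principal symbol is thus Hermitian with range in the span of $\xi$, so it equals $\alpha(x,\xi)\,\xi\xi^\top/|\xi|^2$. Here $\alpha$ is the principal symbol of the scalar kernel
\[
\tr\K(x,z)=\tfrac12\tr\K(x,x)+\tfrac12\tr\K(z,z)-\tfrac12\int|T_\omega(z)-T_\omega(x)|^2\,b^2\,d\omega .
\]
The first two terms are smooth. Apply~\eqref{eq:jump} to $F=\chi T_\omega$ for arbitrary test functions $\chi$, and integrate against $b^2d\omega$. For a.e.\ $x$, this identifies the part of the third term that has degree $1$ in $h=z-x$ as
\[
-\frac12\int|\ip{h,\theta}|\,j_b(x,\theta)\,d\sigma(\theta)=\int_{\R^m}(\cos\ip{h,\xi}-1)\,\frac{j_b(x,\xi/|\xi|)}{\pi m\,\omega_m|\xi|^{m+1}}\,d\xi ,
\]
where the equality is~\eqref{eq:cauchy} in polar coordinates. Hence $\alpha(x,\theta)=(2\pi)^mj_b(x,\theta)/(\pi m\,\omega_m)$ for $\theta\in\Sph$.

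If $a$ is also smooth and compactly supported, then~\eqref{eq:BS} applies with $s=m+1$ to $Z_{a,b}^*Z_{a,b}$, whose kernel is $a(x)\K(x,z)a(z)$. It gives
\[
k^{1+1/m}s_k(Z_{a,b})^2\longrightarrow\Theta(a,b)/m .
\]
Summing over $k>L$ proves~\eqref{eq:goal} for smooth $a$ and $b$.

\emph{Step 5: removing smoothness.} The quantity $d_L(Z)^{1/2}$ is the Hilbert--Schmidt distance from $Z$ to the operators of rank at most $L$. So
\[
d_{L+L'}(Z')^{1/2}\le d_L(Z)^{1/2}+d_{L'}(Z'-Z)^{1/2}.
\]
Taking $L'=\lceil\varepsilon L\rceil$ with $\varepsilon$ small shows that
\[
\cR(Z_n-Z)\to0\quad\Longrightarrow\quad\underline\cR(Z)\ge\limsup_n\underline\cR(Z_n).
\]
The operator $Z_{a,b}$ is bilinear in $(a,b)$. For smooth $b$, approximate a bounded $a$ boundedly and a.e.\ by smooth functions. Then~\eqref{eq:bounda} and dominated convergence give~\eqref{eq:goal}. Next, for bounded $a$, approximate a general $b$ in $L^2$ by smooth functions. Then~\eqref{eq:boundb} and~\eqref{eq:jcont} give~\eqref{eq:goal} in general.

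\emph{Step 6: conclusion.} Let $b^2$ be the density of $\omega$, and let $a^2=\min\{\rho,n\}$. Since $a^2dx\le\bnu$, \eqref{eq:goal} and~\eqref{eq:center} give $\liminf_LL^{1/m}R_L\ge\Theta(a,b)$. Letting $n\to\infty$ and using Theorem~\ref{thm:weyl}, we obtain $L^{1/m}R_L\to\Theta$. The limit for $\lambda_k$ follows from the inequalities
\[
\frac{R_k-R_{k+l}}l\le\lambda_k\le\frac{R_{k-l}-R_k}l,\qquad l=\lceil\varepsilon k\rceil,
\]
on letting $k\to\infty$ and then $\varepsilon\downarrow0$.

If $\rho=0$ a.e., then $\Theta=0$. Otherwise, \eqref{eq:lap} shows that $\Delta\bar\phi$ charges $\{\rho>0\}$. Since $\phi$ is piecewise affine, $\Delta\bar\phi=\E\bigl[\,|[T]|\,\cH^{m-1}|_\Gamma\bigr]$, and this measure has the same null sets as $\J(\cdot\times\Sph)$. So $\J$ charges $\{\rho>0\}\times\Sph$. As $\J$ is absolutely continuous, $\Theta>0$.
\end{proof}

\end{document}
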